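# Regret Thinning: A Quadratic Compression Law for Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised kernel thinning [1] reduces $n$ noisy examples to about $\sqrt n$ unweighted ones while nearly preserving the accuracy of ridge regression with a finite-rank kernel. We show that quadratic compression is available to *every learner with a regret bound*. Suppose a learner has average log-loss regret $r(k)$ on sequences of length $k$. Then $m$ random examples guarantee a squared total variation error of order $r(m)$. We select at most $m$ of $n$ examples, in one pass and without changing labels or weights, so that the same learner has error at most $2r(m)^2+30r(n)$. Every polynomial rate thus has its exponent doubled, and $\sqrt n$ examples recover the full-data guarantee. The learner is a black box and the label distribution is arbitrary. We apply this law to regularized risk minimization, mean-field and Bayesian neural networks, and regression with learned kernels, where $\sqrt n$ examples attain the minimax multi-index rate. Selection uses a guide, such as a second copy of the learner that sees all the data. Lower bounds show that the square cannot be improved, that an i.i.d. guarantee cannot replace the regret bound, and that black-box selection needs a guide.

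## 1 Introduction

Thinning replaces a dataset by a small subset of itself. In the unsupervised setting, kernel thinning [2] achieves a quadratic gain: $\sqrt n$ selected points integrate smooth functions about as well as $n$ random ones. The supervised question is whether $\sqrt n$ selected *examples* can train a model as well as $n$ random ones. The subset must be unweighted and keep its noisy labels, so that it can be given to an unmodified learner.

Gong, Choi and Dwivedi [1] gave a positive answer, up to logarithms, for kernel ridge regression (KRR) with a finite-rank kernel. For infinite-rank kernels, their bound does not improve on the rate of random subsampling. They left sharper rates and learned kernels as open directions. Their analysis embeds the loss in one fixed reproducing kernel Hilbert space (RKHS), and so does not address models that learn their own features.

Our goal is to identify a property of the learner that yields quadratic compression. Existing theory mostly treats specific models. Ma et al. [3] obtain fast rates for a Gaussian mean and a one-dimensional classifier. Sorscher et al. [4] analyze the perceptron, and Kolossov et al. [5] study parametric risk minimization with a surrogate model. Hanneke et al. [6] and Borodow [7] study the best subsets for risk minimizers. For kernels, recent work covers low-rank thinning [8] and reweighted subsampling [9]. Black-box results are known for *noiseless* classification, through mistake-driven compression [10] and machine teaching [11].

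We build on two earlier ideas. The first is to score an example by how far its loss exceeds that of a reference model. This is the reducible-loss heuristic of Mindermann et al. [12]. The second is that a regret bound limits the number of updates with large error, as in mistake-driven learning and private multiplicative weights [13]. We combine them into a statistical guarantee for noisy labels, an imperfect reference model and a fixed budget.

**Our contributions.** We introduce *regret thinning* (RT) and prove an oracle inequality for it that holds for any loss and any data distribution (Thm. 1). For log loss, RT squares the classical online-to-batch guarantee (Cor. 1). To our knowledge, this is the first general theorem showing that selection doubles the rate exponent under label noise. The table lists some consequences. It omits logarithms, and each thinned rate holds until it reaches the full-data rate.

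| Learner | $m$ random examples | $m$ thinned examples |
|---|---|---|
| Any learner with average regret $r$ (Cor. 1) | $r(m)$ | $r(m)^2$ |
| Kernel logistic regression, mean-field networks (Thm. 2) | $m^{-1/2}$ | $m^{-1}$ |
| Bayesian network with $W$ weights (Thm. 3) | $W/m$ | $(W/m)^2$ |
| Matérn regression with a learned $q$-dimensional projection (Thm. 4) | $m^{-2s/(2s+q)}$ | $m^{-4s/(2s+q)}$ |

Sec. 5 proves lower bounds on both the conclusion and the hypotheses of this law. Because RT needs a guide, it reduces the data needed to store, query and retrain a model. It does not avoid the first accurate fit, and Thm. 7 shows that no black-box method can.

## 2 Problem setup

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z=(X,Y)$. A predictor $f$ incurs a loss $\ell(f,z)\in(-\infty,\infty]$. We fix a comparator $f^\star$ whose loss is almost surely finite, and write
$$\Delta_f(z)\triangleq\ell(f,z)-\ell(f^\star,z).$$
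A *learner* $\mathcal A$ maps each finite sequence of examples, including the empty one, to a predictor. All maps are assumed measurable. We seek a subsequence $\mathcal S_{\rm out}$ of length at most $m$ for which $\mathcal A(\mathcal S_{\rm out})$ is accurate. The learners in Thms. 2–4 ignore order, so for them $\mathcal S_{\rm out}$ is simply a subset.

**Regret.** Our only requirement on the learner is the following.

**Assumption 1** (Regret $(R,\beta)$ at horizon $m$). *There are $R\ge0$ and a function $b\geq0$ with $\mathbb E\min\{b(Z),b(Z)^2\}\le\beta^2<\infty$ such that*
$$\sum_{i=1}^k\Delta_{\mathcal A(z_1,\dots,z_{i-1})}(z_i)\le R+\sum_{i=1}^k b(z_i)\tag{1}$$
*for all $k\le m$ and all $z_1,\dots,z_k$ in a fixed set of probability one.*

The function $b$ allows for approximation error. When $b=0$, we say that the learner has *regret $R$ at horizon $m$*.

**Log loss.** In our main case, predictors are conditional densities $f(y\mid x)$ on an arbitrary label space, and $\ell(f,z)=-\log f(y\mid x)$. The comparator is the true conditional density $p^\star$. We measure error by
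$$\mathrm{Err}(f)\triangleq\mathbb E_X\big[\mathrm{TV}\big(f(\cdot\mid X),p^\star(\cdot\mid X)\big)^2\big],$$
and write $\mathrm{KL}(f)\triangleq\mathbb E\,\Delta_f(Z)$ for the excess log loss. For binary labels, $\mathrm{Err}$ is the mean squared error (MSE) of the predicted probability.

**General losses.** Let $u_+=\max(u,0)$, $u_-=\max(-u,0)$ and $\psi(u)\triangleq1-e^{-u_+}$. Define
$$D(f)\triangleq\mathbb E\big[\psi(\Delta_f(Z))^2\big],\qquad H(f)\triangleq D(f)+\mathbb E\big[\Delta_f(Z)_-^2\big].$$
We bound $D$ for the thinned learner in terms of $H$ for the guide. Both are tied to familiar risks.

**Lemma 1** (Error measures).

*(a) For log loss, $\mathrm{Err}(f)\le D(f)$ and $H(f)\le4\,\mathrm{KL}(f)$. If the label space is finite and $f\ge c>0$, then also $\mathrm{KL}(f)\le2\,\mathrm{Err}(f)/c$.*

*(b) Consider squared loss with labels and predictions in $[-1,1]$ and $f^\star(x)=\mathbb E[Y\mid X=x]$. If $\mathbb E[\,|Y-f^\star(X)|\mid X]\ge v$, then*
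$$\tfrac{v^2}{25}\|f-f^\star\|_2^2\le D(f)\le H(f)\le16\|f-f^\star\|_2^2 .$$

See App. A for the proof. Here and below, $\|\cdot\|_2$ is the $L^2$ norm under the law of $X$.

## 3 Thinning a general learner

### 3.1 Standard thinning and its statistical cost

Standard thinning keeps $m$ random examples. If the log-loss regret is $R$, then taking expectations in (1) shows that training on a uniformly random prefix gives $\mathbb E\,\mathrm{KL}\le R/m$. This is the online-to-batch conversion [14]. Pinsker's inequality then gives $\mathbb E\,\mathrm{Err}\le R/(2m)$.

The following heuristic explains why selection can do better. Suppose the current predictor is off by $\epsilon$. Its excess loss on one noisy example is of order $\epsilon$, but the sign is random and the mean is only of order $\epsilon^2$. A regret budget $R$ therefore lets the error persist for $R/\epsilon^2$ random examples. If we keep only the examples with positive excess loss, nothing cancels, and the budget runs out after $R/\epsilon$ of them.

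### 3.2 Regret thinning

The excess loss involves the unknown $f^\star$, so we replace $f^\star$ by a *guide*. A guide is a sequence of predictors $g_1,\dots,g_n$, where $g_t$ may depend on $Z_1,\dots,Z_{t-1}$ and on independent data. It need not belong to the learner's model.

> **Algorithm 1: Regret thinning (RT)**
>
> **Input:** examples $Z_1,\dots,Z_n$, learner $\mathcal A$, guide $(g_t)$, budget $m$.
>
> Start with the empty sequence $\mathcal S_1$. For $t=1,\dots,n$:
>
> 1. Set $f_t=\mathcal A(\mathcal S_t)$ and $w_t=\psi\big(\ell(f_t,Z_t)-\ell(g_t,Z_t)\big)$.
> 2. With probability $w_t$, form $\mathcal S_{t+1}$ by appending $Z_t$ to $\mathcal S_t$. Otherwise set $\mathcal S_{t+1}=\mathcal S_t$.
> 3. If $\mathcal S_{t+1}$ has length $m$, empty it.
>
> **Return** $\mathcal S_{\rm out}=\mathcal S_T$, where $T$ is independent and uniform on $\{1,\dots,n\}$.

The budget is the only parameter. For log loss, the acceptance probability is $(1-f_t/g_t)_+$. This is the disagreement probability of a maximal coupling, familiar from speculative decoding [15].

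Unlike kernel thinning, RT does not try to reproduce the input distribution. Its output is tilted so as to correct the errors of one particular learner. We write $\widehat f_{\rm RT}\triangleq\mathcal A(\mathcal S_{\rm out})$.

## 4 Main results

### 4.1 The quadratic compression law

**Theorem 1** (RT oracle inequality). *Suppose $\mathcal A$ satisfies Assum. 1, and let $h^2\triangleq\frac1n\sum_t\mathbb E\,H(g_t)$. Then $\mathcal S_{\rm out}$ has length less than $m$, and*
$$\sqrt{\mathbb E\,D(\widehat f_{\rm RT})}\ \le\ \varepsilon\triangleq\frac Rm+\sqrt{\frac Rn}+2\beta+\sqrt2\,h.\tag{2}$$
*The expected number of examples accepted during the whole pass is at most $n\varepsilon$.*

See App. B for the proof. After squaring, the estimation error $R/m$ of standard thinning has become $(R/m)^2$. The guide's error enters only in mean square, even though RT preferentially keeps the examples on which the guide and the learner disagree. With a pretrained guide and $h,\beta\le R/m\le1$, a pass over $\lceil m^2/R\rceil$ examples reaches $\varepsilon=O(R/m)$ with $O(m)$ expected updates.

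The learner can also act as its own guide.

**Corollary 1** (Quadratic compression). *Consider log loss. For $k\in\{m,n\}$, let $\mathcal A_k$ have regret $R_k$ at horizon $k$, with $R_m\le R_n$, and set $r(k)=R_k/k$. Then RT with learner $\mathcal A_m$ and guide $g_t=\mathcal A_n(Z_1,\dots,Z_{t-1})$ satisfies*
$$\mathbb E\,\mathrm{Err}(\widehat f_{\rm RT})\le2\,r(m)^2+30\,r(n).$$
*In particular, if $r(k)=Ck^{-a}$, then $m=\lceil\sqrt n\rceil$ gives the full-data rate $O(n^{-a})$.*

See App. B for the proof. The two learners may be identical, or may be one method tuned for two sample sizes. The constants do not depend on the dimension, the noise or the label space, so labels may be classes, real numbers or entire documents. Lem. 1 transfers the rate to cross-entropy when predicted probabilities are bounded below. Together with Thm. 1, it also covers least squares under an unknown, bounded and nondegenerate noise law.

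### 4.2 Regularized risk minimization

Consider labels in $\{\pm1\}$ and the model $p_\theta(y\mid x)=1/(1+e^{-yF_\theta(x)})$. The parameter ranges over a convex subset $\Theta$ of a normed space. We assume that $F_\theta(x)$ is affine and 1-Lipschitz in $\theta$. Given a 1-strongly convex penalty $\Omega\geq0$ and $B>0$, let $\mathcal A_k(\mathcal S)$ be the model that minimizes
$$\sum_{z\in\mathcal S}\ell(p_\theta,z)+\sqrt{k/B}\;\Omega(\theta).\tag{3}$$
We assume that the minimum is attained.

**Theorem 2** (RT for regularized risk minimization). *If $p^\star=p_{\theta^\star}$ with $\Omega(\theta^\star)\le B$, and $m\le n$, then the procedure of Cor. 1 satisfies*
$$\mathbb E\,\mathrm{Err}(\widehat f_{\rm RT})\le\frac{8B}m+60\sqrt{\frac Bn}.$$

See App. C for the proof. Taking $\Omega$ to be half the squared RKHS norm gives logistic regression with any kernel bounded by 1, with no spectral assumption.

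The theorem also covers feature learning. Let $\theta$ be a probability distribution over neurons $\phi_\omega$ with $|\phi_\omega|\le1$, and let $F_\theta=\int\phi_\omega\,d\theta(\omega)$. Let $\Omega$ be the relative entropy to a reference distribution, which is 1-strongly convex in the $L^1$ norm by Pinsker's inequality. Then (3) is the free energy minimized by noisy gradient descent on a mean-field two-layer network [16]. For such networks, $\sqrt n$ examples recover the rate $n^{-1/2}$.

### 4.3 Bayesian learners

Let $\Pi$ be any prior on any family of conditional densities $p_\theta$, and let $\mathcal A$ return the posterior predictive density.

**Theorem 3** (RT for Bayesian learners). *For any distribution $Q$ on the parameters, define*
$$I\triangleq\mathrm{KL}(Q\,\|\,\Pi),\qquad\rho\triangleq\frac In+\mathbb E_{\theta\sim Q}\,\mathrm{KL}(p_\theta).$$
*Then RT with guide $g_t=\mathcal A(Z_1,\dots,Z_{t-1})$ satisfies*
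$$\mathbb E\,\mathrm{Err}(\widehat f_{\rm RT})\le2(I/m)^2+80\rho.$$

See App. D for the proof. The infimum of $\rho$ over $Q$ is the index of resolvability, the standard bound on the full-data Bayes risk [17]. Thus $\sqrt{nI}$ examples retain this bound up to a constant, with the prior unchanged. No identifiability or regularity is needed.

For example, take a softmax network of any depth with $W$ weights in $[-1,1]$ and a uniform prior. Suppose that its logits are $\Lambda$-Lipschitz in the weights, in sup norms and with $\Lambda\ge1$, and that $p^\star$ is such a network. Let $Q$ be the prior conditioned on lying within $1/(\Lambda n)$ of the true weights. Then $I\le W\log(2\Lambda n)$ and $\rho\le(I+2)/n$, so
$$\mathbb E\,\mathrm{Err}(\widehat f_{\rm RT})=O\Big(\frac{W^2\log^2(2\Lambda n)}{m^2}+\frac{W\log(2\Lambda n)}n\Big).$$

### 4.4 Regression with learned kernels

We now return to the model of [1]: $Y=\mu^\star(X)+\sigma G$, where $G$ is an independent standard Gaussian and $\sigma>0$ is known.

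**Assumption 2** (Kernel and features). *The kernel $\mathbf k$ is defined on the unit ball of $\mathbb R^q$ and has $\mathbf k(u,u)\le1$. For $\epsilon\in(0,1)$, the sup-norm covering number $\mathcal N(\epsilon)$ of its RKHS unit ball satisfies one of the two conditions used in [1]:*

- *PolyGrowth: $\log\mathcal N(\epsilon)\le C_0\epsilon^{-\alpha}$ with $0<\alpha<2$;*
- *LogGrowth: $\log\mathcal N(\epsilon)\le C_0\log^\alpha(e/\epsilon)$ with $\alpha>0$.*

*The set $\mathcal U$ is a finite family of feature maps from the covariate space into this ball. We have $|\mu^\star|\le B$. For some unknown $U_0\in\mathcal U$ and $\varphi_0$ with $\|\varphi_0\|_{\mathbf k}\le B$, we have $\|\mu^\star-\varphi_0\circ U_0\|_\infty\le n^{-1/2}$.*

Let $\mathcal A_k$ be the Bayesian learner for the regression function $\varphi\circ U$. Under its prior, $U$ is uniform on $\mathcal U$, and $\varphi$ is an independent centered Gaussian process with covariance $\tau_k\mathbf k$. Set
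$$(\tau_k,\,G_k)\triangleq\begin{cases}\big(k^{-\frac\alpha{2+\alpha}},\ \ k^{\frac\alpha{2+\alpha}}+\log|\mathcal U|\big)&\text{under PolyGrowth},\\[2pt]\big(1,\ \ \log^{\alpha+1}(ek)+\log|\mathcal U|\big)&\text{under LogGrowth}.\end{cases}$$
Run RT with learner $\mathcal A_m$ and guide $g_t=\mathcal A_n(Z_1,\dots,Z_{t-1})$. Let $\widehat\mu_{\rm RT}(x)$ be the median of $\widehat f_{\rm RT}(\cdot\mid x)$, clipped to $[-B,B]$.

**Theorem 4** (RT with learned kernels). *Under Assum. 2, for every covariate distribution and all $m\le n$,*
$$\mathbb E\|\widehat\mu_{\rm RT}-\mu^\star\|_2^2\le C\Big(\frac{G_m^2}{m^2}+\frac{G_n}n\Big),$$
*where $C$ depends only on $C_0,\alpha,B$ and $\sigma$.*

See App. E for the proof.

Consider the multi-index model $\mu^\star(x)=\varphi_0(M_\star x)$. Here $x$ lies in the unit ball of $\mathbb R^d$, and $M_\star\in\mathbb R^{q\times d}$ is unknown with operator norm at most 1. Let $\mathbf k$ be a Matérn kernel whose RKHS is the Sobolev space $H^s$, with $s>q/2$. This kernel is PolyGrowth with $\alpha=q/s$, and its unit ball is uniformly Hölder continuous [18]. A net of matrices with $\log|\mathcal U|=O(dq\log n)$ therefore satisfies Assum. 2. With $m=\lceil\sqrt n\rceil$, we obtain
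$$\mathbb E\|\widehat\mu_{\rm RT}-\mu^\star\|_2^2=O\Big(n^{-\frac{2s}{2s+q}}+\frac{(dq\log n)^2}n\Big).$$
For fixed $d$, this is the minimax rate of an estimator that sees all $n$ examples and knows $M_\star$ [19]. It addresses the learned-kernel question of [1], with the kernel learned by Bayesian averaging.

When $|\mathcal U|=1$, the estimator is clipped KRR on $\mathcal S_{\rm out}$. Up to logarithms, the compression terms in [1, Thms. 3 and 5] are $m^{-1}$ under LogGrowth and $m^{-(2-\alpha)/2}$ under PolyGrowth. The corresponding terms here are $m^{-2}$ and $m^{-4/(2+\alpha)}$. The method of [1] remains cheaper to run, since it uses no guide.

## 5 Lower bounds

We first show that the square is the correct power. The bounds in the next theorem apply even to a selector that knows $p^\star$ and may invent examples.

**Theorem 5** (The square is optimal).

*(a) Let $K=\lceil100\,m\log(em)\rceil$, and let $X$ be uniform on the standard basis of $\mathbb R^K$. For every learner $\mathcal A$, there is a linear logistic model with $\|\theta^\star\|=1$ such that every sequence $\mathcal S$ of at most $m$ examples has*
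$$\mathrm{Err}(\mathcal A(\mathcal S))\ge\frac1{100K}.$$

*(b) For each $a\in(0,1)$, there are a distribution with binary labels and a Bayesian learner $\mathcal A$ with regret $2k^{1-a}$ at every horizon $k$, such that for every $m\geq1$, every sequence $\mathcal S$ of at most $m$ examples has*
$$\mathrm{Err}(\mathcal A(\mathcal S))\ge\frac{c_a\,m^{-2a}}{\log^2(em)},\qquad c_a>0.$$

See App. F for the proof. By (a), no combination of learner and selector improves the $1/m$ term of Thm. 2 by more than a logarithm. By (b), Cor. 1 is sharp up to logarithms at every exponent. Particular problems can still admit smaller subsets [3].

Next, we show that a good i.i.d. rate does not suffice. Let $X$ be uniform on $\{\pm1\}^d$ with $d=\lceil3\log_2n\rceil$, and let $\chi_V(x)=\prod_{j\in V}x_j$. Consider the model with one learned Fourier feature,
$$p_{\theta,V}(y\mid x)=\tfrac12\big(1+y\,\theta\chi_V(x)\big),\qquad\theta\in[-1,1],\quad V\subseteq\{1,\dots,d\}.$$

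**Theorem 6** (An i.i.d. guarantee is not enough). *Let $n\ge2$. For every $p^\star$ in this model, least squares on $m$ i.i.d. examples has $\mathbb E\,\mathrm{Err}=O(\log n/m)$. Now suppose that $\theta^\star=0$. With probability at least $1-1/n$, least squares has $\mathrm{Err}\ge1/(4m)$ on every nonempty subset of at most $m$ of the $n$ examples. In contrast, RT with the uniform-prior Bayesian learner achieves*
$$\mathbb E\,\mathrm{Err}=O\Big(\frac{\log^2n}{m^2}+\frac{\log n}n\Big).$$

See App. G for the proof.

Finally, we consider selection without a guide. An *$(N,J)$-selector* receives $n$ i.i.d. examples. It may run the learner on $J$ adaptively chosen sequences of length at most $N$ and inspect the resulting predictors. It then returns a sequence of length at most $N$. All of these sequences may contain repeated or invented examples.

**Theorem 7** (A guide is necessary). *Suppose that $R\le N$ and $(J+1)N\le e^{R/2-4}$. For every $n$, there is a finite family of learner–distribution pairs, each with log-loss regret $R$ at all horizons, such that every $(N,J)$-selector has*
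$$\mathbb E\,\mathrm{Err}(\mathcal A(\mathcal S_{\rm out}))\ge\frac R{32N}$$
*on some pair in the family.*

See App. H for the proof. This is the rate that $N$ random examples already guarantee. To reach the full-data rate $R/n$, a black-box selector must train on a sequence of length $\Omega(n)$, or else process $e^{\Omega(R)}$ examples in total.

## 6 Conclusions

A regret bound is enough for quadratic compression of a noisy training set. One selection rule achieves it for kernel methods, regularized mean-field networks and Bayesian models, and the square is optimal in this generality.

The result has three main limitations. It squares the rate certified by regret, which can be slower than the learner's actual i.i.d. rate. The selected subset is specific to the learner. Finally, the guide must be as accurate as the desired result, although any estimator may supply it. Two natural questions remain: which families of learners can share one subset, and which structured learners admit cheap guides?

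## A Proof of Lem. 1: Error measures

**Part (a).** We have $\psi(\Delta_f)=(1-f/p^\star)_+$. Its conditional mean given $X$ is $\int(p^\star-f)_+$, the total variation distance. Jensen's inequality gives $\mathrm{Err}(f)\le D(f)$.

Next let $u=\sqrt{f/p^\star}$, evaluated at $Z$, so that $\mathbb Eu^2\le1$. Then
$$\psi(\Delta_f)=(1-u^2)_+\le2(1-u)_+,\qquad(\Delta_f)_-=2(\log u)_+\le2(u-1)_+.$$
Hence
$$H(f)\le4\,\mathbb E(1-u)^2\le8\,\mathbb E(1-u)\le-8\,\mathbb E\log u=4\,\mathrm{KL}(f).$$

For the last statement, fix $x$. The relative entropy is at most $\sum_y(p^\star-f)^2/f$. The positive and negative parts of $p^\star-f$ each sum to $\mathrm{TV}$, so $\sum_y(p^\star-f)^2\le2\,\mathrm{TV}^2$.

**Part (b).** Let $\delta=f(X)-f^\star(X)$ and $\zeta=Y-f^\star(X)$. Then $\Delta_f=\delta^2-2\delta\zeta$. Since $\zeta$ is conditionally centered,
$$\mathbb E[(\Delta_f)_+\mid X]\ge\mathbb E[(-2\delta\zeta)_+\mid X]=|\delta|\,\mathbb E[\,|\zeta|\mid X]\ge v|\delta|.$$
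We have $\Delta_f\le4$, and $\psi(u)\ge u_+/5$ for $u\le4$. Jensen's inequality now gives the lower bound. The upper bound follows from $H(f)\le\mathbb E\Delta_f^2$ and $|\Delta_f|\le4|\delta|$. ∎

## B Proof of Thm. 1: RT oracle inequality

We may assume that $h<\infty$. Write $\Delta_t=\Delta_{f_t}(Z_t)$ and $\Gamma_t=\Delta_{g_t}(Z_t)$. Assum. 1 makes $\Delta_t$ almost surely finite, and $w_t=\psi(\Delta_t-\Gamma_t)$. Let $\xi_t$ indicate that $Z_t$ is accepted.

For a random sequence $V=(V_t)$, define $\|V\|^2=\frac1n\sum_t\mathbb EV_t^2$. Set $h_+=\|\psi(\Gamma)\|$ and $h_-=\|\Gamma_-\|$. The example $Z_t$ is independent of $(f_t,g_t)$, and $T$ is independent and uniform. Therefore
$$h_+^2+h_-^2=h^2,\qquad\mathbb E\,D(\widehat f_{\rm RT})=\|\psi(\Delta)\|^2.\tag{4}$$

We claim that, almost surely,
$$\sum_t\xi_t\Delta_t\le R+\sum_t\xi_t\Big(\frac Rm+b(Z_t)\Big),\tag{5}$$
$$w_t\Delta_t\ge w_t^2-w_t(\Gamma_t)_-,\tag{6}$$
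$$\psi(\Delta_t)\le w_t+\psi(\Gamma_t).\tag{7}$$
We first deduce the theorem from these claims.

Acceptance requires $\Delta_t>\Gamma_t$, so $\xi_t\Delta_t$ is bounded below by the integrable variable $-(\Gamma_t)_-$. The variable $b(Z_t)$ is also integrable. We may therefore take expectations in (5) term by term. Given $Z_t$, the past and the guide's data, the mean of $\xi_t$ is $w_t$. Applying (6), we obtain
$$\|w\|^2\le\frac Rn+\frac1n\sum_t\mathbb E\Big[w_t\Big(\frac Rm+b(Z_t)+(\Gamma_t)_-\Big)\Big].$$

Split the term containing $b$ according to whether $b\le1$. By Cauchy–Schwarz, the part with $b\le1$ contributes at most $\beta\|w\|$. Since $w_t\le1$, the other part contributes at most $\beta^2$. Applying Cauchy–Schwarz to the remaining terms gives
$$\|w\|^2\le\frac Rn+\beta^2+\Big(\frac Rm+\beta+h_-\Big)\|w\|.$$
For $a,c\ge0$, the inequality $x^2\le c+ax$ implies $x\le a+\sqrt c$. Thus
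$$\|w\|\le\frac Rm+\sqrt{\frac Rn}+2\beta+h_-.$$

By (7), $\|\psi(\Delta)\|\le\|w\|+h_+$. Combining this with (4) and $h_++h_-\le\sqrt2\,h$ proves (2). The expected number of acceptances is $\sum_t\mathbb Ew_t\le n\|w\|\le n\varepsilon$. Step 3 of Alg. 1 enforces the length bound.

**Proof of claim (5).** Step 3 divides the accepted examples into consecutive blocks. Every block except possibly the last has length $m$, so there are at most $1+\frac1m\sum_t\xi_t$ nonempty blocks. When $Z_t$ is accepted, $f_t$ is the output of $\mathcal A$ on the earlier examples of the same block. Apply (1) to each block and sum.

**Proof of claim (6).** The claim is trivial if $w_t=0$. Otherwise $\Delta_t-\Gamma_t>0$, and $1-e^{-u}\le u$ gives $w_t\le\Delta_t-\Gamma_t$. Hence $\Delta_t\ge w_t-(\Gamma_t)_-$. Multiply by $w_t$.

**Proof of claim (7).** The function $\psi$ is nondecreasing, concave on $[0,\infty)$ and zero at the origin. Therefore $\psi(a+c)\le\psi(a_++c_+)\le\psi(a)+\psi(c)$. Take $a=\Delta_t-\Gamma_t$ and $c=\Gamma_t$. If $\Gamma_t=\infty$, the claim holds because $\psi(\Gamma_t)=1$. ∎

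**Proof of Cor. 1.** Taking expectations in (1) for $\mathcal A_n$ along the full sample gives $\sum_t\mathbb E\,\mathrm{KL}(g_t)\le R_n$. By Lem. 1(a), $h^2\le4r(n)$. Also $R_m/n\le r(n)$. Thm. 1 and Lem. 1(a) now give
$$\sqrt{\mathbb E\,\mathrm{Err}(\widehat f_{\rm RT})}\le r(m)+(1+2\sqrt2)\sqrt{r(n)}.$$
Square both sides and use $2(1+2\sqrt2)^2<30$. ∎

## C Proof of Thm. 2: RT for regularized risk minimization

We recall the standard regret argument [20]. Fix the horizon $k$, and let $\eta=\sqrt{B/k}$. The losses $\ell_i(\theta)=\ell(p_\theta,z_i)$ are convex and 1-Lipschitz. Let $\theta_i$ minimize $\Phi_i=\Omega/\eta+\sum_{j\le i}\ell_j$.

Adding the strong convexity inequalities for $\Phi_{i-1}$ and $\Phi_i$ at their minimizers gives
$$\eta^{-1}\|\theta_i-\theta_{i-1}\|^2\le\ell_i(\theta_{i-1})-\ell_i(\theta_i)\le\|\theta_i-\theta_{i-1}\|.$$
Hence $\ell_i(\theta_{i-1})\le\ell_i(\theta_i)+\eta$. By the optimality of $\theta_{i-1}$, we also have $\ell_i(\theta_i)\le\Phi_i(\theta_i)-\Phi_{i-1}(\theta_{i-1})$. Summing and using $\Phi_0\ge0$, we find for every $j\le k$ that
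$$\sum_{i\le j}\ell_i(\theta_{i-1})\le\Phi_j(\theta_j)+k\eta\le\sum_{i\le j}\ell_i(\theta^\star)+\frac B\eta+k\eta.$$
Thus $R_k=2\sqrt{Bk}$, and Cor. 1 gives the result. ∎

## D Proof of Thm. 3: RT for Bayesian learners

We may assume that $\rho<\infty$. Write $\bar K=\mathbb E_{\theta\sim Q}\mathrm{KL}(p_\theta)$. The predictive densities multiply to the marginal likelihood. Hence, by the Gibbs variational inequality, the left side of (1) equals
$$-\log\int\exp\Big(-\sum_i\Delta_{p_\theta}(z_i)\Big)d\Pi(\theta)\ \le\ I+\sum_i\mathbb E_{\theta\sim Q}\,\Delta_{p_\theta}(z_i).\tag{8}$$
So (1) holds with $R=I$ and $b(z)=\mathbb E_{\theta\sim Q}\,\Delta_{p_\theta}(z)_+$.

To bound $\beta$, let $\phi(u)=u-1+e^{-u}$, which is convex and nonnegative. On $(0,\infty)$, the ratio $\phi(u)/u^2$ decreases and $\phi(u)/u$ increases. Both equal $1/e$ at $u=1$, so $\min(u,u^2)\le e\,\phi(u)$ for $u\geq0$. By Jensen's inequality and $\phi(u_+)\le\phi(u)$,
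$$\mathbb E\min(b,b^2)\le e\,\mathbb E_{\theta\sim Q}\,\mathbb E\,\phi(\Delta_{p_\theta}(Z))\le e\bar K.$$
The last step uses $\mathbb E[p_\theta/p^\star]\le1$. Thus we may take $\beta^2=e\bar K$.

Taking expectations in (8) along the full sample gives $\frac1n\sum_t\mathbb E\,\mathrm{KL}(g_t)\le\rho$, so $h^2\le4\rho$. Thm. 1, Lem. 1(a) and Cauchy–Schwarz yield
$$\sqrt{\mathbb E\,\mathrm{Err}(\widehat f_{\rm RT})}\le\frac Im+\sqrt{\frac In}+2\sqrt{e\bar K}+\sqrt{8\rho}\le\frac Im+\big(\sqrt{1+4e}+\sqrt8\big)\sqrt\rho.$$
The last constant is below $6.3$, and squaring completes the proof. ∎

## E Proof of Thm. 4: RT with learned kernels

Throughout, $C$ and $c$ denote positive constants that depend only on $C_0,\alpha,B$ and $\sigma$.

**Step I: Regret.** We use the Gaussian process calculation of [21]. Fix $j\le k$ examples, and let $u_i=U_0(x_i)$ and $\mathbf K=[\mathbf k(u_i,u_l)]_{i,l\le j}$. Given $U=U_0$, the label vector $\mathbf y$ has prior law $\mathcal N(0,\tau_k\mathbf K+\sigma^2\mathbf I)$. The representer theorem gives
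$$\mathbf y^\top(\tau_k\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y=\min_\varphi\Big\{\frac1{\sigma^2}\sum_i(y_i-\varphi(u_i))^2+\frac{\|\varphi\|_{\mathbf k}^2}{\tau_k}\Big\}.$$
The marginal likelihood is at least $1/|\mathcal U|$ times that of the component $U_0$. Let $p_0(\cdot\mid x)=\mathcal N(\varphi_0(U_0(x)),\sigma^2)$. Taking $\varphi=\varphi_0$ shows that the regret of $\mathcal A_k$ against $p_0$ is at most
$$\log|\mathcal U|+\frac{B^2}{2\tau_k}+\frac12\log\det\Big(\mathbf I+\frac{\tau_k}{\sigma^2}\mathbf K\Big).\tag{9}$$

**Step II: The determinant.** We bound eigenvalues by covering numbers, as in [22]. The eigenvalues of $\mathbf K/j$ lie in $[0,1]$. Let $N(t)$ count those that are at least $t$.

The map $\varphi\mapsto j^{-1/2}(\varphi(u_i))_i$ sends the RKHS unit ball onto an ellipsoid whose squared semi-axes are these eigenvalues. The ellipsoid contains an $N(t)$-dimensional ball of radius $\sqrt t$. It is also covered by $\mathcal N(\sqrt t/e)$ balls of radius $\sqrt t/e$. Comparing volumes gives $N(t)\le\log\mathcal N(\sqrt t/e)$.

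With $A=\tau_kk/\sigma^2$, it follows that
$$\log\det\Big(\mathbf I+\frac{\tau_k}{\sigma^2}\mathbf K\Big)\le\int_0^1\frac{A}{1+At}\,\log\mathcal N(\sqrt t/e)\,dt.$$
Under PolyGrowth, substituting $v=At$ bounds this by
$$CA^{\alpha/2}\int_0^\infty\frac{v^{-\alpha/2}}{1+v}\,dv\le CA^{\alpha/2}.$$
Under LogGrowth, splitting the integral at $t=1/(e+A)$ bounds it by $C\log^{\alpha+1}(e+A)$. In both cases, (9) is at most $CG_k$.

**Step III: Applying Thm. 1.** By Assum. 2,
$$|\Delta_{p_0}(z)|\le b(z)\triangleq\frac{|y-\mu^\star(x)|}{\sigma^2\sqrt n}+\frac1{2\sigma^2n},\qquad\mathrm{KL}(p_0)\le\frac1{2\sigma^2n}.$$
Thus $\mathcal A_m$ satisfies Assum. 1 with $R=CG_m$ and $\beta^2=C/n$. For the guide, $\sum_t\mathbb E\,\mathrm{KL}(g_t)\le CG_n+n\,\mathrm{KL}(p_0)$, so $h^2\le CG_n/n$. Since $1\le G_m\le G_n$, Thm. 1 and Lem. 1(a) give
$$\mathbb E\,\mathrm{Err}(\widehat f_{\rm RT})\le C\Big(\frac{G_m^2}{m^2}+\frac{G_n}n\Big).$$

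**Step IV: From total variation to MSE.** Fix $x$, let $\widetilde\mu$ be the unclipped median, and let $\Phi$ be the standard normal distribution function. The predictive law is continuous, so it gives probability $1/2$ to $\{y\le\widetilde\mu\}$. Comparing the two laws on this event,
$$\mathrm{TV}\ge\Phi\Big(\frac{|\widetilde\mu-\mu^\star(x)|}\sigma\Big)-\frac12\ge\Phi\Big(\frac{|\widehat\mu_{\rm RT}(x)-\mu^\star(x)|}\sigma\Big)-\frac12\ge c\,|\widehat\mu_{\rm RT}(x)-\mu^\star(x)|.$$
The second step holds because clipping cannot increase the error. The third holds because the clipped error is at most $2B$. Square and integrate. ∎

## F Proof of Thm. 5: The square is optimal

**Part (a).** There are at most $(2K+1)^m$ sequences of length at most $m$. Since $2K+1\le203m^2$, this number is less than $e^{K/8}$. For each sequence, record the signs of $f(1\mid e_j)-\frac12$ for $j\le K$, where $f$ is the learner's output. Break ties arbitrarily.

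By Hoeffding's inequality, at most a fraction $e^{-K/8}$ of $\{\pm1\}^K$ lies within Hamming distance $K/4$ of a given vector. Hence some $s\in\{\pm1\}^K$ differs from every recorded vector in more than $K/4$ coordinates.

Take $\theta^\star=s/\sqrt K$. At each coordinate with the wrong sign, the predicted probability is off by at least
$$\frac1{1+e^{-1/\sqrt K}}-\frac12\ge\frac1{5\sqrt K}.$$
Therefore $\mathrm{Err}\ge1/(100K)$.

**Part (b).** Let $\kappa=a/(1-a)$ and $\delta_j=j^{-\kappa}/4$. Take
$$\mathbb P(X=j)\propto\frac1{j\log^2(j+1)},\qquad p^\star(1\mid j)=\tfrac12+\delta_j\qquad(j\ge1).$$
Under the prior, the probabilities $p(1\mid j)$ are independent and equal $\frac12\pm\delta_j$ with equal chance. One example at $j$ changes the posterior log odds at $j$ by at most
$$L_j=\log\frac{1+2\delta_j}{1-2\delta_j}\le5\delta_j.$$

Suppose a sequence of length at most $k$ has $k_j$ examples at $j$. Its regret is at most $\sum_j\min\{\log2,\,k_jL_j\}$. Use the first bound for $j\le k^{1-a}$ and the second for larger $j$. The total is at most $(\log2+\frac54)k^{1-a}\le2k^{1-a}$.

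Now take a sequence of length at most $m$, and let $J=\lceil(3m)^{1-a}\rceil$. Then
$$\sum_{j>J}k_jL_j\le\tfrac54mJ^{-\kappa}<J/2.$$
So at least $J/2$ indices in $(J,2J]$ have $k_jL_j\le1$. At each of them, the wrong sign has posterior probability at least $1/(1+e)>1/4$, and the predicted probability is off by at least $\delta_j/2$. These indices have total mass at least $c/\log^2(2J+1)$. Since $\delta_{2J}$ is of order $m^{-a}$, the claim follows. ∎

## G Proof of Thm. 6: An i.i.d. guarantee is not enough

Given $k$ examples, let $\widehat\theta_V=\frac1k\sum_iy_i\chi_V(x_i)$. Least squares chooses a set $\widehat V$ maximizing $|\widehat\theta_V|$ and uses the coefficient $\widehat\theta_{\widehat V}$. Its error is
$$\mathrm{Err}=\tfrac14\big\|\widehat\theta_{\widehat V}\chi_{\widehat V}-\theta^\star\chi_{V^\star}\big\|_2^2.$$

For $m$ i.i.d. examples, let $E=\max_V|\widehat\theta_V-\mathbb E\widehat\theta_V|$. If $\widehat V=V^\star$, then $\mathrm{Err}\le E^2/4$. Otherwise $|\widehat\theta_{\widehat V}|\le E$ and $|\theta^\star|\le2E$, so $\mathrm{Err}\le5E^2/4$. Hoeffding's inequality and a union bound give $\mathbb EE^2=O(d/m)$. This proves the first statement.

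With probability at least $1-n^22^{-d}\ge1-1/n$, the $n$ covariates are distinct. On this event, orthogonality of characters shows that every subset of size $k\geq1$ satisfies
$$2^{-d}\sum_V\widehat\theta_V^{\,2}=\frac1{k^2}\sum_{i,l}y_iy_l\,\mathbf 1\{x_i=x_l\}=\frac1k.$$
If $\theta^\star=0$ and $k\le m$, it follows that $\mathrm{Err}=\max_V\widehat\theta_V^{\,2}/4\ge1/(4m)$.

For the Bayesian learner, let $Q$ be the prior conditioned on $|\theta|\le1/(2n)$. Then $I=\log(2n)$. On the support of $Q$, we have $\mathrm{KL}(p_{\theta,V})=-\frac12\log(1-\theta^2)\le1/n$. Apply Thm. 3. ∎

## H Proof of Thm. 7: A guide is necessary

**Step I: The family.** The hypotheses imply $R\ge8$. Let $X$ be uniform on a set of size $M=10(n^2+N)$, and let $\delta=\sqrt{R/(4N)}\le\frac12$. For each sign function $\chi$ on this set, define
$$p_\chi(y\mid x)=\tfrac12\big(1+\delta y\chi(x)\big).$$

Let $\mathcal A_0$ be the Bayesian learner with a uniform prior on $\chi$. Its regret against $p_\chi$ on a sequence $\mathcal S$ is $\log\Lambda_\chi(\mathcal S)$, where $\Lambda_\chi$ is the likelihood of $\chi$ divided by the marginal likelihood. If $s_x$ is the sum of the labels that $\mathcal S$ has at $x$, then
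$$\Lambda_\chi(\mathcal S)=\prod_x\big(1+t_x\chi(x)\big),\qquad t_x=\tanh(s_x\operatorname{artanh}\delta),\qquad|t_x|\le\delta|s_x|.\tag{10}$$
The last inequality uses the subadditivity of $\tanh$ on $[0,\infty)$.

Say that $\mathcal S$ *triggers* if some prefix of it, possibly $\mathcal S$ itself, has $\log\Lambda_\chi>R-2$. Let $\mathcal A_\chi(\mathcal S)=p_\chi$ if $\mathcal S$ triggers, and let $\mathcal A_\chi(\mathcal S)=\mathcal A_0(\mathcal S)$ otherwise. One example adds at most $\log3<2$ to the regret, and nothing is added after triggering. Thus $\mathcal A_\chi$ has regret $R$ against $p_\chi$ at all horizons. Our family consists of the pairs $(\mathcal A_\chi,p_\chi)$.

**Step II: Triggering is unlikely.** Draw $\chi$ uniformly, and then draw the sample. With probability at least $0.95$, the sampled covariates are distinct. Condition on such a sample and on the selector's random coins. The values $\chi(x)$ are then independent, with $|\mathbb E\chi(x)|\le\delta$. By (10), every fixed sequence of length at most $N$ satisfies
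$$\mathbb E\,\Lambda_\chi(\mathcal S)\le e^{\delta^2N}=e^{R/4}.$$

Simulate the selector with all queries answered by $\mathcal A_0$. Under our conditioning, its queries and its output are at most $J+1$ fixed sequences. By Markov's inequality and a union bound over their prefixes, the probability that any of them triggers is at most
$$(J+1)N\,e^{2-3R/4}\le e^{-2}.$$

**Step III: The error.** If none of these sequences triggers, the real run agrees with the simulation, and the final predictor is $\mathcal A_0(\mathcal S_{\rm out})$. This predictor equals $\frac12$ at every covariate absent from $\mathcal S_{\rm out}$. Such covariates have total mass at least $0.9$, so $\mathrm{Err}\ge0.9\,\delta^2/4$. Averaging over $\chi$, the sample and the coins gives
$$\mathbb E\,\mathrm{Err}\ge0.95\,(1-e^{-2})\cdot0.9\cdot\frac R{16N}\ge\frac R{32N}.$$
Some $\chi$ attains at least this average. ∎
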